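# An Elementary Proof for Gaussian Estimation under Attack Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard Gaussian variable is observed exactly, except that with probability $p_a$ an adversary adds centered Gaussian noise whose variance it picks from a compact subset of $[0,\sigma_{\max}^2]$. Javidi, Kaspi, and Tyagi showed that, for squared error and $p_a>0$, the minimax estimator is unique and is Bayesian for a unique, finitely supported least favorable prior. We give a short, self-contained proof that needs no prior minimax theorem, no topology on measures or estimators, and no complex analysis. By Rolle's theorem, the cost of the Bayesian estimator for any finitely supported prior takes each value at most $K=\lceil(1+\sigma_{\max}^2)^3/2\rceil$ times. The worst prior with at most $K+1$ atoms therefore leaves one atom unused, and this forces it to be least favorable among all priors. In particular, the least favorable prior has at most $K$ atoms.**

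## I. Introduction

An estimator whose input may have been tampered with has two costs to balance: the cost $J_o$ in normal operation and the cost $J_a$ under the worst attack. Javidi, Kaspi, and Tyagi [7] studied this tradeoff by minimizing $(1-p_a)J_o+p_aJ_a$, where $p_a$ is the probability of an attack. In their model the signal is a scalar standard Gaussian, the cost is the *mean squared error* (MSE), and an attack adds independent centered Gaussian noise with variance in a compact set $\Theta\subset[0,\sigma_{\max}^2]$. Their main result, for $p_a>0$,¹ is that there is exactly one minimax estimator and exactly one least favorable prior, that the former is Bayesian for the latter, and that this prior has a finite support [7, Corollary 3, Lemma 4, Theorem 6].

The proof in [7] has three parts. Existence comes from a saddle point theorem over reflexive Banach spaces and its specialization to the MSE, both stated there without proof. Uniqueness of the prior comes from analytic continuation of moment generating functions. Finiteness comes from analytic continuation of the cost, a dichotomy quoted from [1], and a lemma on how least favorable priors move when $\Theta$ is enlarged.

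We prove the whole result by obtaining existence and finiteness in one step. Specifically, we show that for the Bayesian estimator of *every* finitely supported prior, at most $K$ variances can share the same cost. This takes one derivative of constant sign and Rolle's theorem. We then maximize the Bayesian cost over priors with at most $K+1$ atoms, which is a finite-dimensional problem. The atoms of the maximizer share the same cost, so one atom is spare. As the spare atom can be placed anywhere, no variance has a higher cost, and we have a saddle point. Uniqueness of the prior reduces to the linear independence of finitely many Gaussian densities. The argument also gives an explicit bound on the support size, which [7] does not.

Discreteness of optimal distributions is traditionally proved through analyticity, as by Ghosh [6] for the bounded normal mean and by Smith [11] for channel capacity. Closest to the present setting is the work of Bickel and Collins [2] on minimizing Fisher information over mixtures.² Dytso, Yagli, Poor, and Shamai [4] made Smith's theorem quantitative by counting zeros, using Karlin's oscillation theorem and complex analysis. We share with them the idea of a zero count that holds for all candidate distributions, and we use the count to prove existence as well. Counting zeros of Laplace transforms by Rolle's theorem is classical (*cf.* [10, Part V]).

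Section II contains the spare atom argument, and Section III applies it to prove the main result. Section IV, which that proof does not use, shows that for $0<p_a<1$ any bound on the support size must depend on $\sigma_{\max}$.

¹ For $p_a=0$ the adversary plays no role. Then $e(y)=y$ is, up to null sets, the only estimator of zero cost, and every prior is least favorable. The claims of [7] about the prior must therefore be read with $p_a>0$.

² Taking $e=0$ in (6) below shows that the Bayesian cost is one minus the Fisher information of the density of the observation.

## II. A saddle point theorem

Optimizing over priors with finitely many atoms, and adding atoms as needed, underlies the algorithms of Nelson [9] and Kempthorne [8]. A reduction to a fixed number of atoms is given in [3], but it requires a finite observation alphabet. The theorem below requires instead a bound on the level sets of the cost. Its proof applies twice the standard perturbation of a prior toward a point mass.

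Let $\Theta$ be a nonempty compact metric space, $\mathcal E$ a set of estimators, and $\ell:\mathcal E\times\Theta\to[0,\infty]$ a cost that is Borel measurable in $\theta$. A *prior* is a Borel probability measure $\pi$ on $\Theta$, and we call it *finite* if its support is finite. Let

$$L(e,\pi)=\int\ell(e,\theta)\,\pi(d\theta),\qquad B(\pi)=\inf_{e\in\mathcal E}L(e,\pi).$$

**Definition 1.** An estimator is *Bayesian* for $\pi$ if it attains $B(\pi)$, and *minimax* if it minimizes $\sup_\theta\ell(e,\theta)$. A prior is *least favorable* if it maximizes $B$ over all priors. A pair $(e^*,\pi^*)$ is a *saddle point* if $L(e^*,\pi)\le L(e^*,\pi^*)\le L(e,\pi^*)$ for all $e$ and $\pi$.

Directly from the definition, a saddle point consists of a minimax estimator and a least favorable prior.

Suppose that each finite prior $\pi$ is assigned a Bayesian estimator $e_\pi$ so that the following hold:

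(A1) For each $n$, writing $\pi=\sum_{i=1}^n w_i\delta_{\theta_i}$ with zero weights and repeated points allowed, $\ell(e_\pi,\theta)$ is finite and jointly continuous in the $w_i$, the $\theta_i$, and $\theta$.

(A2) There is an integer $K$ such that, for every finite prior $\pi$, the function $\ell(e_\pi,\cdot)$ takes each value at most $K$ times on $\Theta$.

**Theorem 1.** *Under (A1) and (A2), there is a finite prior $\pi^*$ with at most $K$ atoms such that*

$$\ell(e_{\pi^*},\theta)\le B(\pi^*)\quad\text{for all }\theta\in\Theta.\tag{1}$$

*In particular, $(e_{\pi^*},\pi^*)$ is a saddle point.*

*Proof:* Let $\mathcal Q$ be the set of priors $\pi=\sum_{i=1}^{K+1}w_i\delta_{\theta_i}$. By (A1), $B(\pi)=\sum_iw_i\,\ell(e_\pi,\theta_i)$ is continuous in the weights and points, which range over a compact set. So $B$ attains its maximum $V$ over $\mathcal Q$ at some $\pi^*$.

Call $\theta$ *available* if $\pi_t=(1-t)\pi^*+t\delta_\theta$ lies in $\mathcal Q$ for all $0<t<1$. For such $\theta$,

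$$V\ge B(\pi_t)=(1-t)L(e_{\pi_t},\pi^*)+t\,\ell(e_{\pi_t},\theta)\ge(1-t)V+t\,\ell(e_{\pi_t},\theta).$$

Thus $\ell(e_{\pi_t},\theta)\le V$, and letting $t\to0$ gives $\ell(e_{\pi^*},\theta)\le V$ by (A1).

Every atom of $\pi^*$ is available, and $\ell(e_{\pi^*},\cdot)$ has mean $V$ under $\pi^*$. Hence it equals $V$ at every atom, and by (A2) there are at most $K$ atoms. But then every $\theta\in\Theta$ is available, which proves (1).

Finally, integrating (1) gives $L(e_{\pi^*},\pi)\le V=L(e_{\pi^*},\pi^*)\le L(e,\pi^*)$ for all estimators $e$ and all priors $\pi$, finite or not. ■

## III. Gaussian estimation with an uncertain attack

We first compute the Bayesian estimators, which gives (A1). We then verify (A2) and deduce the main result.

### A. Formulation and the Bayesian estimators

Let $0<p_a\le1$, and let $\Theta\subset[0,\sigma_{\max}^2]$ be nonempty and compact, for instance $[\sigma_{\min}^2,\sigma_{\max}^2]$. Let $Y_\theta=X+N_\theta$, where $X\sim\mathcal N(0,1)$ and $N_\theta\sim\mathcal N(0,\theta)$ are independent. For $e$ in the set $\mathcal E$ of Borel functions on $\mathbb R$,³ put

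$$r(e,\theta)=\mathbb E\big[(X-e(Y_\theta))^2\big],\qquad \ell(e,\theta)=(1-p_a)\,r(e,0)+p_a\,r(e,\theta).$$

The objective $(1-p_a)J_o+p_aJ_a$ is then $\sup_{\theta\in\Theta}\ell(e,\theta)$. Throughout, we write

$$M=1+\sigma_{\max}^2,\qquad K=\lceil M^3/2\rceil,\qquad \alpha=\frac1{1+\theta}\in\Big[\frac1M,1\Big].$$

The density of $Y_\theta$ is $\varphi_\theta(y)=c_\theta\exp(-\alpha y^2/2)$ with $c_\theta>0$, so that $\varphi_\theta'(y)=-\alpha y\varphi_\theta(y)$. The variable $X-\alpha Y_\theta$ is centered, is independent of $Y_\theta$, and has variance $1-\alpha$. Therefore

$$r(e,\theta)=1-\alpha+\int\big(e(y)-\alpha y\big)^2\varphi_\theta(y)\,dy.\tag{2}$$

Given a finite prior $\pi$, write $(1-p_a)\delta_0+p_a\pi=\sum_jq_j\delta_{\theta_j}$ and $\alpha_j=1/(1+\theta_j)$. The density of the observation, the posterior weights, and the posterior mean of $\alpha$ are

$$f_\pi=\sum_jq_j\varphi_{\theta_j}>0,\qquad \rho_j=\frac{q_j\varphi_{\theta_j}}{f_\pi},\qquad s=\sum_j\rho_j\alpha_j\in\Big[\frac1M,1\Big].\tag{3}$$

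Define

$$e_\pi(y)=y\,s(y)=-f_\pi'(y)/f_\pi(y).\tag{4}$$

Since $|s-\alpha|\le1-1/M$ and $\mathbb E[Y_\theta^2]\le M$, formula (2) gives, for $0\le\theta\le\sigma_{\max}^2$,

$$r(e_\pi,\theta)\le(1-1/M)+(1-1/M)^2M=M-1.\tag{5}$$

**Lemma 2.** *For every finite prior $\pi$ and every estimator $e$,*

$$L(e,\pi)=L(e_\pi,\pi)+\int(e-e_\pi)^2f_\pi\,dy.\tag{6}$$

*Hence $e_\pi$ is the only Bayesian estimator for $\pi$, up to Lebesgue null sets. Moreover, (A1) holds.*

*Proof:* For each $y$, the number $e_\pi(y)$ is the mean of the $\alpha_jy$ under the weights $\rho_j(y)$. So

$$\sum_j\rho_j\,(e-\alpha_jy)^2=\sum_j\rho_j\,(e_\pi-\alpha_jy)^2+(e-e_\pi)^2.$$

Multiplying by $f_\pi$, integrating, and using (2) gives (6). For $e=e_\pi$, the integrand in (2) is continuous in $\theta$ and in the weights and points of $\pi$, and it is at most $y^2\exp(-y^2/(2M))$. Dominated convergence gives (A1). ■

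³ We use $0\cdot\infty=0$. In [7], $\mathcal E$ contains only the estimators of finite worst-case cost. By (5) that class contains every $e_\pi$, and our proofs apply to it unchanged.

### B. The cost takes each value at most $K$ times

**Lemma 3.** *For every finite prior $\pi$ and every real $v$, the equation $r(e_\pi,\theta)=v$ has at most $K$ solutions in $[0,\sigma_{\max}^2]$. Consequently, as $p_a>0$, (A2) holds.*

*Proof:* By (5) we may assume $v\le M-1$. From (3) and (4) we have $\rho_j'=y(s-\alpha_j)\rho_j$, and so

$$e_\pi'=s-y^2\sum_j\rho_j(\alpha_j-s)^2\in[-y^2,\,1].$$

Also $y^2/M^2\le e_\pi^2\le y^2$. Thus the function $g=1+e_\pi^2-2e_\pi'-v$ grows at most quadratically and satisfies

$$g(y)\ge y^2/M^2-M.\tag{7}$$

Expand the square in (2) and integrate the cross term by parts, as in Stein's identity [12]. This gives

$$r(e_\pi,\theta)-v=c_\theta F(\alpha),\qquad\text{where}\quad F(a)=\int g(y)\exp(-ay^2/2)\,dy.$$

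It remains to count the zeros of $F$ in $(0,1]$. Let $m_k(a)=\int y^{2k}\exp(-ay^2/2)\,dy$, so that $m_{k+1}(a)=(2k+1)\,m_k(a)/a$. Differentiating $K$ times under the integral and using (7), we get for $0<a\le1$

$$(-2)^KF^{(K)}(a)=\int y^{2K}g(y)\exp(-ay^2/2)\,dy\ \ge\ \Big(\frac{2K+1}{aM^2}-M\Big)m_K(a)>0,$$

because $2K+1>M^3$. If $F$ had $K+1$ zeros in $(0,1]$, then Rolle's theorem, applied $K$ times, would give a zero of $F^{(K)}$ there. ■

### C. The least favorable prior is finite and unique

We can now prove the main result of [7], with a bound on the support. The last step recovers the prior from the logarithmic derivative (4), as is done in [7], where the device is attributed to [5]. Since the prior is by then known to be finite, the usual tail comparison for finite mixtures (*cf.* [13]) completes the proof.

**Theorem 4.** *Let $0<p_a\le1$, and let $\Theta\subset[0,\sigma_{\max}^2]$ be nonempty and compact. Then there is a unique least favorable prior $\pi^*$, and its support has at most $\lceil(1+\sigma_{\max}^2)^3/2\rceil$ points. Up to Lebesgue null sets, its Bayesian estimator $e^*=e_{\pi^*}$ is the unique minimax estimator, and $(e^*,\pi^*)$ is the unique saddle point.*

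*Proof:* By Lemmas 2 and 3, Theorem 1 gives a saddle point $(e^*,\pi^*)$ in which $\pi^*$ is supported on at most $K$ points. So $e^*$ is minimax and $\pi^*$ is least favorable, with common value $V=B(\pi^*)$. It suffices to show that each is unique.

If $e$ is minimax, then $L(e,\pi^*)\le\sup_\theta\ell(e,\theta)=V$. Thus $e$ is Bayesian for $\pi^*$, and $e=e^*$ almost everywhere by Lemma 2.

If $\pi$ is any least favorable prior, then (1) gives

$$V=B(\pi)\le L(e^*,\pi)\le V.$$

Equality on the right, together with (1), shows that $\pi$ is concentrated on $\{\theta:\ell(e^*,\theta)=V\}$. So $\pi$ is finite by Lemma 3. Equality on the left shows that $e^*$ is Bayesian for $\pi$. So $e_\pi=e^*$ everywhere, by Lemma 2 and continuity.

By (4), the probability densities $f_\pi$ and $f_{\pi^*}$ then have the same logarithmic derivative, and so they coincide. Since $p_a>0$, this means that the finite sum

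$$\sum_\theta\big(\pi(\{\theta\})-\pi^*(\{\theta\})\big)\,\varphi_\theta(y)$$

vanishes for all $y$. If some coefficient were nonzero, we could divide by $\varphi_\theta(y)$ for the largest such $\theta$ and let $y\to\infty$ to reach a contradiction. Hence $\pi=\pi^*$. ■

## IV. The size of the support

We have not tried to optimize $K$, but its dependence on $\sigma_{\max}$ cannot be removed. The proof adapts the comparison with the zero estimator in [7, Lemma 5].

**Proposition 5.** *Fix $0<p_a<1$ and $\sigma_{\min}\ge0$. The number of atoms of the least favorable prior for $\Theta=[\sigma_{\min}^2,\sigma_{\max}^2]$ tends to infinity as $\sigma_{\max}\to\infty$.*

*Proof:* Suppose there are at most $n$ atoms along a sequence $\sigma_{\max}\to\infty$. Index the terms of (3) by $j=0,\dots,n$, with $q_0=1-p_a>0$ and $\alpha_0=1$. Pass to a subsequence on which all $q_j$ and $\alpha_j$ converge in $[0,1]$, and let $c$ be the smallest nonzero limit of an $\alpha_j$. The terms of $f_{\pi^*}(y)$ with $\alpha_j\to0$ vanish in the limit, while the term $j=0$ does not. So $e^*$ converges pointwise to $\bar e(y)=y\bar s(y)$ with $\bar s\ge c$.

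The zero estimator has cost $1$, so $p_a\,r(e^*,\theta)\le1$ on $\Theta$. By Fatou's lemma, $p_a\,r(\bar e,\theta)\le1$ for all $\theta\ge\sigma_{\min}^2$. On the other hand, (2) gives $r(\bar e,\theta)\ge(c-\alpha)^2/\alpha$ once $\alpha<c$. This is unbounded as $\theta\to\infty$, a contradiction. ■

The numerical study in [7, Section IV] uses the estimator that is minimax against the two variances $\sigma_{\min}^2$ and $\sigma_{\max}^2$ alone. By Theorem 4 that estimator is Bayesian for a prior with at most two atoms, and by its proof distinct finite priors have distinct Bayesian estimators. Hence, for fixed $0<p_a<1$ and $\sigma_{\min}$, it is not minimax for the full interval once $\sigma_{\max}$ is large enough.
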